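# The Mixing Time of Lost Sales Inventory Systems Under a Base-Stock Policy

Claude

*Autonomous unpublished manuscript*

We determine, up to universal constant factors, how long a periodic-review lost sales system takes to reach its steady state under a base-stock policy. Let $\tau$ be the lead time, and let $z$ be the number of standard deviations by which the base-stock level falls short of the mean demand over $\tau+1$ periods. For large $\tau$, we show that the mixing time is of order $\tau(1+z)^3$. This holds for every demand distribution with a finite exponential moment when $z$ is at most a small multiple of $\tau^{1/6}(\log\tau)^{-1/3}$. For exponential demand it holds at every base-stock level, with an explicit extra factor at very low levels. In particular, with exponential demand and fixed cost parameters, the best base-stock policy needs order $\tau^{5/2}$ periods to mix. The upper bound also covers the sample derivatives used by adaptive algorithms.

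*Key words:* Base-Stock Policy; Lost Sales; Mixing Time; Coupling; First-Passage Percolation

*MSC subject classification:* Primary: 90B05, 60J05; Secondary: 60K35

---

## 1. Introduction

Consider a single product that is reviewed every period and replenished with a lead time of $\tau$ periods. Demands are independent and identically distributed, and unmet demand is lost. Under a base-stock policy, each sale is reordered and returns to the shelf $\tau+1$ periods later. Deliveries therefore repeat past sales, and during stockouts sales repeat deliveries. The system can remember its initial state for many lead times.

We ask how long this memory lasts. The answer says when steady-state formulas describe the system and how long a simulation must warm up. It also bounds how long an adaptive algorithm must hold a level fixed to observe a steady-state derivative.

Let $S$ be the base-stock level, let $\mu$ and $\sigma^2$ be the mean and variance of demand, and put

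$$n=\tau+1,\qquad z=\frac{(n\mu-S)^+}{\sigma\sqrt n}.$$

Under the conditions of Theorem 5, the mixing time lies between two universal constant multiples of

$$t^*=\tau\,(1+z)^3\max\{1,\;n\mu/S\}. \tag{1}$$

Let $h$ be the unit holding cost and $b\ge h$ the lost sales penalty. At the best base-stock level, (1) is of order

$$\tau\left(1+\frac{\tau h}{b+h}\right)^{3/2}. \tag{2}$$

We prove (2) for exponential demand, and for every demand distribution with an exponential moment when $b/h$ exceeds a multiple of $(\tau\log\tau)^{2/3}$. The system thus mixes in a bounded number of lead times when $b/h\ge\tau$. Below that threshold, the number of lead times grows with exponent $3/2$.

### 1.1 Connections to the Literature

Base-stock policies are asymptotically optimal as the penalty grows [13], and their cost is convex in the level [14]. For Poisson demand and continuous review, they are within a factor $\sqrt2$ of optimal [11].

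Our starting point is the paper of Huh, Janakiraman, Muckstadt and Rusmevichientong [12]. They prove that the inventory vector and its sample derivative form an ergodic Markov chain, and they base an adaptive algorithm on its convergence rate. Their coupling waits for $2\tau$ consecutive small demands. It gives a mixing time of order at most $\tau\,P[D\le S/n]^{-2\tau}$, which is exponential in the lead time. The regret bound of Zhang, Chao and Shi [21] is also exponential in $\tau$. Agrawal and Jia [1] avoid this by bounding differences of cumulative costs, and Amiri, Sinclair and Udenio [2] treat changing demand distributions. Bounds on cumulative costs hold even for periodic chains, so they do not control the distribution of the state.

The first contribution of this paper is to identify the order of the mixing time, with matching upper and lower bounds. The exponent $3/2$ in (2) is the dynamic exponent of the Kardar–Parisi–Zhang class [10]. The closest result of this kind is due to Schmid and Sly [20], who determine the mixing time of the totally asymmetric exclusion process on a circle. We follow them in reducing mixing to the coalescence of optimal paths in a periodic environment. Their proof uses fine estimates from integrable probability. Ours uses only an explicit stationary distribution and its reversibility.

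The second contribution is a form of coalescence that survives perturbation of the demands. We show that, with probability bounded away from zero, any two *nearly* optimal paths meet. This carries a total variation bound from exponential demand to distributions whose steady state is unknown.

Several ingredients have earlier sources.

- Explicit steady states go back to Karlin and Scarf [16] for exponential demand and to Johansen and Thorstenson [15] for geometric demand. The reversibility we use is a relative of the output theorem for stores in [9].
- Coupling through rank-one max-plus matrices appears in Mairesse [18].
- Comparing stationary systems at nearby parameters is the method of [4, 8].
- The van den Berg–Kesten inequality [6] is used to control disjoint optimal paths in [5].
- Strong approximation gives universality of passage times in [3, 7], in a range that corresponds to ours.

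### 1.2 Organization

Section 2 defines the chain. Section 3 represents cumulative sales as a shortest path and describes the steady state under exponential demand. Section 4 states and proves the main result. Two computations are deferred to the appendices.

## 2. Problem Formulation and Model Description

The demands $D_1,D_2,\ldots$ are independent copies of a nonnegative random variable $D$ with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Atoms are allowed. Let $I_t$ be the on-hand inventory after delivery in period $t$. Let $Q_t$ be the order placed in that period, which arrives in period $t+\tau$. The state after ordering is

$$X_t=(Q_t,Q_{t-1},\ldots,Q_{t-\tau+1},I_t).$$

We assume that the initial inventory position is at most $S$. Then $X_t$ is a nonnegative vector whose $n$ entries sum to $S$. With sales $Y_t=\min\{I_t,D_t\}$, the dynamics are

$$X_{t+1}=(Y_t,\;Q_t,\ldots,Q_{t-\tau+2},\;I_t-Y_t+Q_{t-\tau+1}). \tag{3}$$

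As in [12], we also track the sample derivative $X'_t$, a unit coordinate vector that marks the position of the marginal unit of stock. It obeys (3) with every quantity primed and with $Y'_t=I'_t\cdot\mathbb I[D_t\ge I_t]$. The recursion (3) makes sense for arbitrary real vectors. By induction, $X'_t$ is the left derivative at $\eta=0$ of the state reached from $X_1+\eta X'_1$, whose entries sum to $S+\eta$.

When the chain $(X_t,X'_t)$ has a unique stationary distribution, let $\delta(t)$ be the total variation distance between that distribution and the law of $(X_{t+1},X'_{t+1})$, maximized over initial states. The *mixing time* is

$$t_{\rm mix}(S)=\min\{t:\delta(t)\le1/4\}.$$

To compare $D$ with exponential demand, let $E_1,E_2,\ldots$ be independent exponential variables with mean one, and define

$$e_n=\inf\;E\left[\max_{j\le n}\left|\sum_{i=1}^j\left(\frac{D_i-\mu}{\sigma}-(E_i-1)\right)\right|\right],$$

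where the infimum is over all couplings of the two sequences. Komlós, Major and Tusnády [17] show that a standardized random walk whose increments have a finite moment generating function near zero can be coupled with a Gaussian walk so that the largest discrepancy in $n$ steps has mean $O(\log n)$. Applying this to both walks gives

$$e_n=O(\log n)\quad\text{if }E[e^{sD}]<\infty\text{ for some }s>0. \tag{4}$$

Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line. We write $\operatorname{osc}_A f=\max_A f-\min_A f$, and omit $A$ when it is the whole domain of $f$.

## 3. Sample Paths Under a Base-Stock Policy

### 3.1 Cumulative Sales as a Shortest Path

Set $Y_t=Q_{t+1}$ for $2-n\le t\le0$, and define cumulative sales by $N_0=0$ and $N_t-N_{t-1}=Y_t$. The initial state determines $N$ on $\mathcal A_0=\{1-n,\ldots,0\}$. Since $I_t=S-(N_{t-1}-N_{t-n})$, we have

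$$N_t=\min\{N_{t-1}+D_t,\;N_{t-n}+S\},\qquad t\ge1. \tag{5}$$

A *path* is an increasing sequence of integers built from two kinds of moves. A *step* from $t-1$ to $t$ costs $D_t$, and a *jump* from $t-n$ to $t$ costs $S$. These correspond to the two fates of the marginal unit: it stays on the shelf, or it is sold and replaced.

Let $k(\gamma)$ be the number of jumps of a path $\gamma$, and let $|\gamma|$ be the distance between its endpoints. Let $L_S(x,y)$ be the least cost of a path from $x$ to $y$. A path attaining it is a *geodesic*.

A *block* is a finite interval of integers. Its *first window* $\mathcal A$ and *last window* $\mathcal Z$ consist of its first and last $n$ points, or of the whole block if it is shorter. A *crossing* is a path from $\mathcal A$ to $\mathcal Z$.

Unrolling (5) shows that $N_y$ is the minimum of $N_x+\operatorname{cost}(\gamma)$ over paths $\gamma$ from some $x\in\mathcal A_0$ to $y$ whose later points are positive. No path can skip $n$ consecutive points. Hence, for the block $\{1,\ldots,T\}$ with $T\ge2n$,

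$$N_y=\min_{x\in\mathcal A}\{N_x+L_S(x,y)\},\qquad y\in\mathcal Z. \tag{6}$$

Both formulas hold for arbitrary real initial data. The state $X_{T+1}$ carries the same information as the increments of $N$ on $\mathcal Z$.

**Lemma 1.** *Fix the demands and let $T\ge2n$. Suppose that, at every level sufficiently close to $S$, any two geodesic crossings of $\{1,\ldots,T\}$ share a point. Then $(X_{T+1},X'_{T+1})$ does not depend on the initial state.*

*Proof.* Fix such a level, and take $x,x'\in\mathcal A$ and $y,y'\in\mathcal Z$. Exchanging the tails of two geodesics at a common point gives

$$L(x,y')+L(x',y)\le L(x,y)+L(x',y').$$

Interchanging $y$ and $y'$ shows that equality holds. Thus $L(x,y)$ is a function of $x$ plus a function of $y$. By (6), the increments of $N$ on $\mathcal Z$ do not depend on the initial data. This holds at all levels near $S$, so it also holds for their left derivatives. □

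**Lemma 2.** *Let $\alpha$ and $\beta$ be crossings of the same block.*

(i) *If they share no point, then $|k(\alpha)-k(\beta)|\le1$.*

(ii) *If they coincide between their first and last common points, then $|k(\alpha)-k(\beta)|\le2$.*

*Proof.* Call a maximal interval of the block that $\alpha$ does not visit a *gap*. There is one gap for each jump of $\alpha$, and at most one more at each end. Each gap has fewer than $n$ points.

In case (i), the $k(\beta)+1$ runs of consecutive points of $\beta$ lie in distinct gaps. Hence $k(\beta)+1\le k(\alpha)+2$.

In case (ii), the jumps that $\beta$ makes before the first common point start in distinct gaps to the left of that point. So $\beta$ makes at most one more jump there than $\alpha$ does. The same holds after the last common point, using the endpoints of the jumps.

Exchanging $\alpha$ and $\beta$ completes both cases. □

For $x\in\mathcal A$, both $N_x$ and $L_S(1,x)$ lie in $[0,D_1+\cdots+D_n]$. By (6), $|N_T-L_S(1,T)|\le D_1+\cdots+D_n$. Subadditivity therefore gives a long-run sales rate

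$$\lambda_D(S)=\lim_{T\to\infty}\frac{E[L_S(1,T)]}{T}=\lim_{T\to\infty}\frac{E[N_T]}{T}.$$

The cost of a path is affine in $S$, with slope at most $|\gamma|/n$. Hence $\lambda_D$ is concave, and

$$0\le\lambda_D(S+\Delta)-\lambda_D(S)\le\Delta/n\qquad\text{for }\Delta\ge0. \tag{7}$$

### 3.2 The Steady State Under Exponential Demand

In this section and in Section 4.2, demand is exponential with mean one, and $S=n-z\sqrt n>0$ with $z\ge1$. We write $\lambda$ for the sales rate and define

$$\omega=\frac S{\sqrt n},\qquad \theta=\frac{\tau n z^3}{2S},\qquad H(t)=\lambda(S)\,t-N_t,$$

$$\kappa(\Delta)=2\lambda(S)-\lambda(S+\Delta)-\lambda(S-\Delta).$$

Here $\omega$ is the size of the steady-state fluctuations of $H$ over one window, and $\theta$ is of the same order as $t^*$. The next lemma is proved in Appendix A.

**Lemma 3.** *The chain $X_t$ has a stationary distribution under which the following hold.*

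(i) *The law of the sales sequence is invariant under time reversal.*

(ii) *The mean on-hand inventory $\bar I(S)=S-\tau\lambda(S)$ satisfies $\lambda(S)\le\bar I(S)\le\omega$.*

(iii) *If $M\ge32$ and $z\ge2M$, then $M^2\omega/(16\theta)\le\kappa(M\omega)\le9M^2\omega/\theta$.*

(iv) *We have $E[\operatorname{osc}_{\mathcal A_0}H]\le C\omega$. For each $u\ge1$, we have $P[\operatorname{osc}_{\mathcal A_0}H\ge u\omega]\ge e^{-Cu^2}$ once $n$ exceeds a threshold that depends only on $u$.*

When $z\ge2M$, the levels $S\pm M\omega$ also satisfy our standing assumption, and their values of $\omega$ are at most $2\omega$. We use this below without further comment.

Define the *weight* of a path by

$$w_S(\gamma)=\lambda(S)|\gamma|-\operatorname{cost}(\gamma).$$

A step has weight at most $\lambda(S)$, and a jump has weight $\lambda(S)-\bar I(S)$. By Lemma 3(ii),

$$\text{every move has weight at most }\omega,\text{ and every jump has weight at least }-\omega. \tag{8}$$

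Let $w_S(x,y)$ be the largest weight of a path from $x$ to $y$. It is attained exactly by the geodesics. For a block of at least $2n$ points, and $x\in\mathcal A$, $y\in\mathcal Z$, put

$$U_S(x)=\max_{y}w_S(x,y),\qquad V_S(y)=\max_{x}w_S(x,y),$$

$$W_S=\max_{x,y}w_S(x,y),\qquad R_S=W_S-\min_{x,y}w_S(x,y).$$

We omit the subscript when the level is $S$.

Take the block $\{1,\ldots,T\}$. A path from $\mathcal A_0$ enters $\mathcal A$ in one move, and each $x\in\mathcal A$ can be reached by a jump from $x-n$. By (8), for arbitrary initial data and $y\in\mathcal Z$,

$$\max_{x\in\mathcal A}\{H(x-n)+w(x,y)\}-\omega\;\le\;H(y)\;\le\;\max_{\mathcal A_0}H+V(y)+\omega. \tag{9}$$

**Lemma 4.** *For every $T\ge2n$, each of $E[\operatorname{osc}U]$, $E[\operatorname{osc}V]$, $|E[U(x)]|$, $|E[V(y)]|$ and $|E[W]|$ is at most $C\omega$.*

*Proof.* Start the chain in its stationary distribution. Since $H(0)=0$, (9) gives

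$$|H(y)-V(y)|\le\operatorname{osc}_{\mathcal A_0}H+\omega.$$

We have $E[H(y)]=0$, and $\operatorname{osc}_{\mathcal Z}H$ has the same law as $\operatorname{osc}_{\mathcal A_0}H$. Lemma 3(iv) now gives the bounds for $V$, and hence for $W=\max V$. Reflecting the block preserves the law of the step costs and exchanges $U$ with $V$. □

## 4. The Mixing Time

### 4.1 Statement of the Main Result

**Theorem 5.** *There are positive universal constants $c$, $C$, $c_0$ and $\tau_0$ with the following property. Let $\tau\ge\tau_0$ and $S>0$, and suppose that either*

(A) *$D$ is exponential, or*

(B) *$n\mu-S\le\frac n2\min\{\mu,\sigma\}$ and $(1+z)^3e_n\le c_0\sqrt n$.*

*Then the chain $(X_t,X'_t)$ has a unique stationary distribution. With $t^*$ as in (1),*

$$\delta(t)\le2e^{-ct/t^*}\ \text{ for all }t,\qquad\text{and}\qquad\delta(t)\ge\tfrac12\ \text{ for }t\le ct^*.$$

*The lower bound also holds for the inventory vector $X_t$ alone. In particular,*

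$$c\,t^*\le t_{\rm mix}(S)\le C\,t^*.$$

Under (B), the last factor in (1) is at most $2$. By (4), a fixed distribution with an exponential moment satisfies (B) when $\tau$ is large and $z\le c_D\,\tau^{1/6}(\log\tau)^{-1/3}$, where $c_D>0$ depends on the distribution. The constants in the conclusion do not depend on the distribution.

Let $S^*$ be a base-stock level that minimizes the long-run average holding and lost sales cost. The following consequence is proved in Appendix B.

**Corollary 6.** *The bounds*

$$c\,\tau\left(1+\frac{\tau h}{b+h}\right)^{3/2}\le t_{\rm mix}(S^*)\le C\,\tau\left(1+\frac{\tau h}{b+h}\right)^{3/2}$$

*hold in each of the following cases.*

(i) *$D$ is exponential, $b\ge h$, and $\tau$ exceeds a universal constant.*

(ii) *$D$ has a finite exponential moment, $\tau\ge C_D$, and $b/h\ge C_D(\tau\log\tau)^{2/3}$, where $C_D$ depends only on the distribution.*

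The time scale arises as follows. By Lemma 3(iii), changing $S$ by a multiple of $\omega$ changes the number of jumps per period on a geodesic by about $1/\theta$. After about $\theta$ periods, geodesics for the two levels must therefore meet. Joining them connects any two endpoints at a loss of order $\omega$. One unusually good path can then attract all geodesics at once. Over much shorter times such cheap connections are unlikely, and the initial state remains visible.

### 4.2 Preliminary Results

We keep the setting of Section 3.2. The first lemma shows that, on the time scale $\theta$, the choice of endpoints matters only to order $\omega$.

**Lemma 7.** *Let $z\ge128$. For a block of $T\ge2n$ points and any $r>0$,*

$$P[R>r\omega]\le\frac{C\theta}T+\frac{C(1+T/\theta)}r.$$

*Proof.* Let $\Delta=32\omega$. Distinct paths with the same endpoints have distinct sets of steps. So, almost surely, geodesics at the levels $S\pm\Delta$ are unique. By Lemma 2, two geodesic crossings at the same one of these levels have jump counts within $2$ of each other.

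For a block $\mathcal B$, let $k_\pm(\mathcal B)$ be the number of jumps of the geodesic from its first point to its last point at level $S\pm\Delta$. Put $K(\mathcal B)=k_-(\mathcal B)-k_+(\mathcal B)$.

Suppose that $\mathcal B$ is divided into consecutive blocks $\mathcal B_1,\ldots,\mathcal B_m$. The part of either geodesic inside $\mathcal B_i$ is a geodesic crossing of $\mathcal B_i$, unless $\mathcal B_i$ is too short to contain a jump. At most $m-1$ jumps pass between blocks. Therefore

$$\Big|K(\mathcal B)-\sum_{i=1}^mK(\mathcal B_i)\Big|\le5m. \tag{10}$$

Write $K_T=K(\{1,\ldots,T\})$. The function $s\mapsto L_s=L_s(1,T)$ is concave, with slopes $k_\pm$ at $S\pm\Delta$. Hence

$$0\le2L_S-L_{S+\Delta}-L_{S-\Delta}\le\Delta K_T\le2L_S-L_{S+2\Delta}-L_{S-2\Delta}.$$

Taking expectations and applying Lemma 3(iii) with $M=32$ and $M=64$ gives

$$\frac c\theta\le\liminf_{T\to\infty}\frac{E[K_T]}T\le\limsup_{T\to\infty}\frac{E[K_T]}T\le\frac C\theta. \tag{11}$$

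By (10), $mE[K_T]\le E[K_{mT}]+5m$. Letting $m\to\infty$, we obtain

$$E[K_T]\le CT/\theta+5. \tag{12}$$

Next, cut the positive integers into consecutive blocks, ending each block as soon as its value of $K$ reaches $16$. The lengths are independent copies of a variable $\Theta$. By (10), each block has $K\le25$, and $K_T$ is at most $30$ times the number of blocks that meet $\{1,\ldots,T\}$. The elementary renewal theorem and (11) give $E[\Theta]\le C\theta$. If the first block has length at most $T$, then $K_T\ge6$, by (10) and the nonnegativity of $K$. Thus

$$P[K_T<6]\le C\theta/T. \tag{13}$$

Suppose that $K_T\ge6$, and fix $x\in\mathcal A$ and $y\in\mathcal Z$. Let $\alpha$ attain $U_{S-\Delta}(x)$, let $\beta$ attain $V_{S+\Delta}(y)$, and let $\gamma$ attain $W$. Then

$$2\le k(\alpha)-k(\beta)\le K_T+4.$$

By Lemma 2(i), $\alpha$ and $\beta$ share a point. Exchanging their tails produces a path from $x$ to $y$ and one other crossing, so

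$$w(x,y)+W\ge w(\alpha)+w(\beta). \tag{14}$$

At level $S-\Delta$, the weight of $\gamma$ exceeds that of $\alpha$ by at most $\operatorname{osc}U_{S-\Delta}$. The lengths of two crossings differ by at most $2n$. Converting to level $S$ and using (7) gives

$$W-w(\alpha)\le\operatorname{osc}U_{S-\Delta}+2\Delta+\Delta\,(k(\alpha)-k(\gamma)).$$

In the same way,

$$W-w(\beta)\le\operatorname{osc}V_{S+\Delta}+2\Delta+\Delta\,(k(\gamma)-k(\beta)).$$

Adding these bounds and using (14) shows that, on the event $\{K_T\ge6\}$,

$$R\le\operatorname{osc}U_{S-\Delta}+\operatorname{osc}V_{S+\Delta}+\Delta(K_T+8).$$

The result follows from Lemma 4, (12), (13) and Markov's inequality. □

By Lemma 7, we can fix universal constants $A,r\ge1$ such that, whenever $z\ge128$,

$$P[R\le r\omega]\ge0.99\quad\text{for a block of }T_1=\lceil A\theta\rceil\text{ points}. \tag{15}$$

Put $d=2r+7$. The second lemma shows that all good crossings meet with probability bounded away from zero.

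**Lemma 8.** *There is a universal $p>0$ such that the following holds when $z\ge128$ and $n$ exceeds a universal constant. In a block of $T_1$ points, with probability at least $p$, any two crossings of weight at least $W-d\omega$ share a point.*

*Proof.* We first bound the upper tail of $W$ from below. Start the chain in its stationary distribution. By (9),

$$\max_{\mathcal Z}H-\max_{\mathcal A_0}H\le W+\omega,$$

$$\min_{\mathcal Z}H-\min_{\mathcal A_0}H\ge\operatorname{osc}_{\mathcal A_0}H+W-R-\omega.$$

Reversing the sales sequence replaces $H(t)$ by $-H(T_1+1-n-t)$, up to an additive constant. This exchanges the two left-hand sides, so they have the same law by Lemma 3(i). Hence, for every $s$,

$$P[W\ge s]\ge P[\operatorname{osc}_{\mathcal A_0}H+W-R-2\omega\ge s].$$

Let $m$ be a median of $W$, and put $q_j=P[W\ge m+jd\omega]$ for $j\ge1$. Then $q_1\le1/2$. The initial state is independent of $(W,R)$. By (15) and Lemma 3(iv),

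$$q_j\ge0.49\,P[\operatorname{osc}_{\mathcal A_0}H\ge(jd+r+2)\omega]\ge e^{-C_1j^2} \tag{16}$$

for a universal $C_1$, once $n$ exceeds a threshold depending on $j$.

Choose a universal integer $J$ with $(3/4)^{2^{J-1}}<e^{-C_1J^2}$, and take $n$ large enough that (16) holds for $j=J$. If $q_{j+1}\le\frac32q_j^2$ for all $j<J$, then $\frac32q_J\le(3/4)^{2^{J-1}}$, which is a contradiction. So some $j<J$ has $q_{j+1}>\frac32q_j^2$. For this $j$,

$$q_{j+1}-q_j^2\ge\tfrac13q_{j+1}\ge\tfrac13e^{-C_1J^2}=:p. \tag{17}$$

We also have the van den Berg–Kesten inequality

$$P[\text{there are two disjoint crossings of weight at least }s]\le P[W\ge s]^2. \tag{18}$$

To verify it, evaluate the second crossing with a demand sequence $D'$ that initially equals $D$. Replace the variables $D'_t$ by independent copies, one at a time. At most one of two disjoint paths uses the step into $t$. Given all the other variables, the event therefore has the form $\{D_t\le a\}\cup\{D'_t\le a'\}$ with $a,a'\in[-\infty,\infty]$, and the replacement cannot lower its probability. After the last replacement the two sequences are independent, which proves (18).

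The conclusion of the lemma holds if $W\ge m+(j+1)d\omega$ and there are no two disjoint crossings of weight at least $m+jd\omega$. By (17) and (18), this has probability at least $p$. □

The third lemma gives the lower bound. Its case $a=0$ is the system that starts with all its stock on the shelf.

**Lemma 9.** *Let $M\ge32$, $z\ge2M$ and $T\ge2n$. Let $N$ solve (5) with $N_t=at$ on $\mathcal A_0$, where $a\le\lambda(S-M\omega)$. Then, for the block $\{1,\ldots,T\}$,*

$$P\left[\operatorname{osc}_{\mathcal Z}H\le\frac{M\omega}{20}\right]\le\frac CM+\frac{CMT}\theta.$$

*Proof.* Let $\Delta=M\omega$. Solve (5) at the three levels $S$ and $S\pm\Delta$, with the same initial data and demands. Let $\Phi$ and $\Phi_\pm$ be the resulting values of $\max_{\mathcal Z}H$, each computed with the sales rate of its own level.

At each of the three levels, $H\le0$ on $\mathcal A_0$ and $H(0)=0$. By (9), $\max_{\mathcal Z}H$ lies between $U(n)-2\omega$ and $W+2\omega$, with $U$ and $W$ taken at that level. Lemmas 3(iii) and 4 show that

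$$Z:=\Phi_++\Phi_--2\Phi+\kappa(\Delta)T\quad\text{satisfies}\quad E[Z]\le C\omega+9M^2\omega T/\theta. \tag{19}$$

For $y\in\mathcal Z$, let $k_y$ be the number of jumps of a path attaining $N_y$ at level $S$. Put $\ell=\lambda(S+\Delta)-\lambda(S)$, so that $\lambda(S)-\lambda(S-\Delta)=\ell+\kappa(\Delta)$. Using these paths at the other two levels gives, for $y,y'\in\mathcal Z$,

$$\Phi_+\ge H(y)+\ell y-\Delta k_y,\qquad\Phi_-\ge H(y')-(\ell+\kappa(\Delta))y'+\Delta k_{y'}.$$

Since $y'\le T$,

$$Z\ge\big(H(y)-\Phi\big)+\big(H(y')-\Phi\big)+\ell(y-y')-\Delta(k_y-k_{y'}). \tag{20}$$

Taking $y=y'$ to be a maximizer of $H$ on $\mathcal Z$ shows that $Z\ge0$.

By (7), $\ell\le\Delta/n$. By Lemma 3(ii), $\ell\ge(\Delta-2\omega)/\tau\ge\Delta/(2n)$. Choose two points of $\mathcal Z$ at distance $\lfloor n/2\rfloor$. Then $\ell|y-y'|/\Delta$ lies in $[1/5,1/2]$, whereas $k_y-k_{y'}$ is an integer. For one of the two orderings of these points, (20) gives

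$$Z\ge\Delta/5-2\operatorname{osc}_{\mathcal Z}H.$$

Thus $\operatorname{osc}_{\mathcal Z}H\le\Delta/20$ implies $Z\ge\Delta/10$. Markov's inequality and (19) complete the proof. □

### 4.3 Proof of Theorem 5

We treat $z\ge z_0$ and $z<z_0$ separately, where $z_0\ge128$ is a universal constant fixed in Step 3. The constants $\tau_0$ and $c_0$ are chosen last.

**Step 1: Comparison with exponential demand.** Define

$$\hat D_t=1+\frac{D_t-\mu}\sigma,\qquad\hat S=n+\frac{S-n\mu}\sigma,\qquad\hat N_t=t+\frac{N_t-\mu t}\sigma.$$

These quantities satisfy (5). The change of variables divides path costs by $\sigma$ and adds a term that depends only on the endpoints, so it preserves geodesics.

Couple $\hat D$ with the exponential sequence $(E_t)$, independently on consecutive groups of $n$ periods, so that the largest discrepancy of partial sums in each group has mean at most $2e_n$. Under (A), take $E_t=\hat D_t$. Let $\Xi_T$ be twice the sum of these largest discrepancies over the groups that meet $\{1,\ldots,T\}$.

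The steps of a path within one group are consecutive, because a jump has length $n$. So, for any path whose steps end in $\{1,\ldots,T\}$, the costs under $\hat D$ and under $(E_t)$ differ by at most $\Xi_T$. Moreover,

$$E[\Xi_T]\le4\lceil T/n\rceil e_n. \tag{21}$$

In Steps 2 and 3, we assume $z\ge z_0$. The symbols $\lambda,\omega,\theta,w,W,R$ then refer to the exponential system at level $\hat S=n-z\sqrt n$. Under (A), $\hat S=S/\mu$ and $\Xi_T=0$. Under (B), $\hat S\ge n/2$, so $\omega\ge\sqrt n/2$ and $\theta\le\tau z^3$. In both cases $ct^*\le\theta\le Ct^*$. By (21), a sufficiently small $c_0$ ensures that

$$P[\Xi_{3T_1}>\omega]\le Cc_0\le\min\{p/4,\;0.01\}. \tag{22}$$

**Step 2: The upper bound for $z\ge z_0$.** Divide $\{1,\ldots,3T_1\}$ into three blocks of $T_1$ points, with quantities $W_i$ and $R_i$ for $i=1,2,3$. Let $\mathcal G$ be the event that

- $R_1\le r\omega$ and $R_3\le r\omega$,
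- the conclusion of Lemma 8 holds in the middle block, and
- $\Xi_{3T_1}\le\omega$.

The three blocks use independent exponential demands. By (15), Lemma 8 and (22),

$$P[\mathcal G]\ge0.98p-p/4\ge p/2.$$

Suppose that $\mathcal G$ occurs, and take $x$ and $y$ in the first and last windows of the long block. Connect them through the best crossing of the middle block, entering and leaving that block by jumps. By (8),

$$w(x,y)\ge(W_1-R_1)+W_2+(W_3-R_3)-2\omega.$$

Let $\gamma$ be a geodesic from $x$ to $y$ for the demands $\hat D$, at a level within $n\omega/(6T_1)$ of $\hat S$. Every path cost in that system is within $3\omega/2$ of its value in the exponential system. Hence $w(\gamma)\ge w(x,y)-3\omega$.

Let $\gamma_2$ be the part of $\gamma$ in the middle block. By (8),

$$w(\gamma)\le W_1+w(\gamma_2)+W_3+2\omega.$$

Combining the last three inequalities gives $w(\gamma_2)\ge W_2-d\omega$. Any two such geodesics therefore share a point. By Lemma 1, all initial states lead to the same value of $(X_{3T_1+1},X'_{3T_1+1})$.

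Successive stretches of $3T_1$ periods thus erase the initial state independently, each with probability at least $p/2$. Extend the demands to negative times and start from the most recent such stretch. This defines a stationary version of the chain. Coupling with it proves uniqueness, and gives

$$\delta(t)\le(1-p/2)^{\lfloor t/(3T_1)\rfloor}\le2e^{-ct/t^*}.$$

**Step 3: The lower bound for $z\ge z_0$.** For the block $\{1,\ldots,T\}$, the quantity

$$\Omega(X_{T+1})=\operatorname{osc}_{y\in\mathcal Z}\big(\lambda(\hat S)\,y-\hat N_y\big)$$

is a fixed function of the inventory vector. By (6), $\Omega(X_{T_1+1})\le R+2\Xi_{T_1}$ for every initial state. Hence (15) and (22) show that, under the stationary distribution,

$$P[\Omega\le(r+2)\omega]\ge0.98. \tag{23}$$

Choose a universal $M\ge20(r+4)$, and then a universal $\varepsilon\in(0,1]$, so that the bound in Lemma 9 is at most $0.2$ for $T=\lfloor\varepsilon\theta\rfloor$. Since $\theta\ge\tau z^3/2$, we can fix $z_0\ge2M$ so that $T\ge2n$.

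Start from $X_1=(0,\ldots,0,S)$. Then $\hat N_t=at$ on $\mathcal A_0$, with $a=1-\mu/\sigma$. We check the hypothesis of Lemma 9. Under (A), $a=0$. Under (B), $S\ge n\mu-S$, so $S/\sigma\ge z\sqrt n\ge2M\omega$. Lemma 3(ii) then gives

$$na=\hat S-S/\sigma\le\hat S-M\omega-\omega\le n\lambda(\hat S-M\omega).$$

The exponential solution with these initial data stays within $\Xi_T$ of $\hat N$. By Lemma 9 and (22),

$$P[\Omega(X_{T+1})\le(r+2)\omega]\le0.21.$$

Together with (23), this shows that the law of $X_{T+1}$ is at distance more than $3/4$ from the stationary distribution. That distance is nonincreasing in time, so the lower bound holds for all $t\le T$.

**Step 4: The case $z<z_0$.** For large $\tau_0$, we have $n\mu/S\le2$. Hence $\tau\le t^*\le C\tau$.

Suppose that every $n$ consecutive demands among $D_1,\ldots,D_{2n}$ sum to less than $S$. For $n\le t\le2n$ and every initial state,

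$$I_t\ge S-(D_{t-1}+\cdots+D_{t-\tau})>D_t.$$

Thus $Y_t=D_t$ and $Y'_t=0$ in these periods, and $(X_{2n+1},X'_{2n+1})$ does not depend on the initial state.

A Brownian motion $B$ satisfies $\sup_{0\le s\le1}(B(s+1)-B(s))<-(z_0+1)$ with positive probability. By Donsker's theorem, there is a universal $p'>0$ such that, for large $n$, all the corresponding sums of exponential demands are below $n-(z_0+1)\sqrt n$ with probability at least $2p'$. By (21), $P[\Xi_{2n}>\sqrt n]\le8c_0\le p'$ for small $c_0$. The demand pattern above therefore has probability at least $p'$, and the upper bound follows as in Step 2.

Finally, $Q_1$ is a coordinate of $X_{t+1}$ for $t\le\tau-1$. Two initial states with different values of $Q_1$ give mutually singular laws at these times. One of the two laws is at distance at least $1/2$ from the stationary distribution. □

### 4.4 Remarks

The derivative estimate in [12] is a function of $(X_t,X'_t,D_t)$ with values in $[-b,h]$. By Theorem 5, its expectation is within $\epsilon(b+h)$ of the steady-state value after $O(t^*\log(2/\epsilon))$ periods.

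When demand can be simulated, the bias can be removed altogether. The factorization of $L(x,y)$ in the proof of Lemma 1 can be checked from the demands. Coupling from the past [19] then gives an exact steady-state sample from $O(t^*)$ demands on average.

Our lower bound concerns the distribution of the whole inventory vector. Time averages of the cost may settle sooner, so the bound is not a lower bound on regret.

Condition (B) keeps the accumulated coupling error, of order $z^3e_n$, below the fluctuation scale $\sqrt n$. It does not cover a general demand distribution with $b/h$ fixed and $\tau\to\infty$. We expect the order $\tau^{5/2}$ there for continuous light-tailed distributions, but we have proved it only for exponential demand.

## 5. Conclusion

We have shown that a lost sales system under a base-stock policy mixes in order $\tau(1+z)^3\max\{1,n\mu/S\}$ periods. The result covers all levels for exponential demand, and a polynomially growing range of shortfalls $z$ for every distribution with an exponential moment. In that range, the order depends on demand only through its mean and variance. The argument rests on a shortest-path recursion, one reversible special case, and the curvature of the throughput. It may therefore apply to other systems in which a fixed amount of stock circulates.

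## Appendix A. Proof of Lemma 3

**Part (i).** Let $(Y_1,\ldots,Y_\tau)$ be independent exponential variables with mean one, conditioned on $\Sigma=Y_1+\cdots+Y_\tau\le S$. The next sale is $Y_n=\min\{D,S-\Sigma\}$.

Up to a common normalizing constant, the law of $(Y_1,\ldots,Y_n)$ has two parts. On $\{y_1+\cdots+y_n<S\}$, it has density $e^{-(y_1+\cdots+y_n)}$. On $\{y_1+\cdots+y_n=S\}$, it has the constant density $e^{-S}$ with respect to $dy_1\cdots dy_\tau$. Both parts are invariant under permutations of the coordinates.

Hence $(Y_2,\ldots,Y_n)$ has the same law as $(Y_1,\ldots,Y_\tau)$, which proves stationarity. The sales sequence is a Markov chain of order $\tau$, and the law of $\tau+1$ consecutive terms is unchanged by reversal. The whole sequence is therefore reversible.

**Part (ii).** We have $\bar I=E[S-\Sigma]=S-\tau\lambda$. Sales never exceed the stock on hand, so $\lambda\le\bar I$.

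View $\Sigma$ as the $\tau$th arrival time of a unit-rate Poisson process, conditioned to be at most $S$. Then $\bar I=E[J]$, where $J$ is the number of further arrivals by time $S$. The probabilities $p_j=P[J=j]$ satisfy

$$(\tau+j)p_j=Sp_{j-1},\qquad j\ge1.$$

Multiplying by $j$ and summing gives

$$(n-S)\bar I=S-E[J(J-1)].$$

Since $p_j/p_{j-1}\le S/n$, the variable $J$ is stochastically smaller than a geometric variable with ratio $S/n$. Thus $E[J(J-1)]\le2S^2/(n-S)^2$.

Let $\varphi(S)=S/(n-S)$, so that $\varphi''(S)=2n/(n-S)^3$. We obtain

$$0\le\varphi(S)-\bar I(S)\le\frac{2S^2}{(n-S)^3}=\omega^2\varphi''(S). \tag{24}$$

In particular, $\bar I\le\varphi(S)=\omega/z\le\omega$.

**Part (iii).** Since $2M\le z\le\sqrt n$, we have $M\omega\le\frac12\min\{S,n-S\}$. On $[S-M\omega,S+M\omega]$, the function $\varphi''$ therefore stays within a factor $8$ of $\varphi''(S)$, and the error in (24) is at most $32\omega^2\varphi''(S)$. The quantity $\tau\kappa(M\omega)$ is the second difference of $\bar I$, so

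$$\frac{M^2}8-64\le\frac{\tau\,\kappa(M\omega)}{\omega^2\varphi''(S)}\le8M^2+2.$$

The claim follows from $M\ge32$ and the identity $\omega\varphi''(S)/\tau=1/\theta$.

**Part (iv).** Let $G_j=E_1+\cdots+E_j$ and $B_j=G_j/G_\tau-j/\tau$. The vector $B$ is independent of $G_\tau$. We may therefore represent the values of $H$ on a window, up to an additive constant, as

$$\frac j\tau\,(E[\Sigma]-\Sigma)-\Sigma B_j,\qquad0\le j\le\tau,$$

with $\Sigma$ independent of $B$. By Doob's inequality,

$$\tau E\Big[\max_j|B_j|\Big]=E\Big[\max_j\Big|G_j-\frac j\tau G_\tau\Big|\Big]\le3\sqrt\tau.$$

Also $E|\Sigma-E[\Sigma]|\le2\bar I\le2\omega$. Hence

$$E[\operatorname{osc}_{\mathcal A_0}H]\le2\omega+6S/\sqrt\tau\le C\omega.$$

For the lower bound, take $j=\lfloor\tau/2\rfloor$. The oscillation is at least the deviation at $j$ from the chord joining the two endpoints, and this deviation is $\Sigma|B_j|$. By part (ii), $P[\Sigma\ge S/2]\ge1-2/\sqrt n$. Thus

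$$P[\operatorname{osc}_{\mathcal A_0}H\ge u\omega]\ge(1-2/\sqrt n)\,P[\sqrt n\,|B_j|\ge2u].$$

The right-hand side does not depend on $S$, and $\sqrt n\,B_j$ converges in law to a centered normal variable with variance $1/4$. This proves the claim. □

## Appendix B. Proof of Corollary 6

Put

$$g=\frac bh,\qquad\zeta^2=\frac{n+g}{1+g}=1+\frac{\tau h}{b+h}.$$

We show that $1+z$ is of order $\zeta$ at $S^*$.

The stock left at the end of period $t$ is $S-(N_t-N_{t-n})$. The long-run average cost is therefore

$$h\,(S-n\lambda_D(S))+b\,(\mu-\lambda_D(S)),$$

and $S^*$ minimizes the convex function $S/(n+g)-\lambda_D(S)$.

Write $S=n\mu-v\sigma\sqrt n$, and consider $0<v<\sqrt n$ with $S>0$. By (21), the normalized sales rate $1+(\lambda_D(S)-\mu)/\sigma$ differs from $\lambda(\hat S)=(\hat S-\bar I(\hat S))/\tau$ by at most $4e_n/n$. Multiply the objective by $\tau/(\sigma\sqrt n)$ and apply (24). Up to an additive constant, it becomes

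$$\psi(v)=\frac v{\zeta^2}+\frac1v+\operatorname{err}(v),\qquad|\operatorname{err}(v)|\le\frac2{v^3}+\frac{4e_n}{\sqrt n}. \tag{25}$$

In case (i), $e_n=0$ and $1.2\zeta\le0.9\sqrt n$ for large $\tau$. In case (ii), (4) shows that a sufficiently large $C_D$ gives $\zeta\le n^{1/6}$ and makes $\zeta^3e_n/\sqrt n$ as small as we wish. In both cases, for large $\tau$, (25) applies to all $0<v\le1.2\max\{\zeta,20\}$.

Suppose that $\zeta\ge20$. At $v=\zeta/1.2$ and at $v=1.2\zeta$, the main term of (25) exceeds its value at $v=\zeta$ by $1/(30\zeta)$. The two error terms in either comparison total at most

$$\frac6{\zeta^3}+\frac{8e_n}{\sqrt n}<\frac1{30\zeta}.$$

By convexity, every minimizer has $\zeta/1.2\le z\le1.2\zeta$.

If $\zeta<20$, compare with the smaller penalty for which $\zeta=20$. Raising the penalty cannot lower an optimal level, so $z\le24$. In all cases,

$$\zeta/20\le1+z\le25\zeta.$$

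In case (i), we also have $S^*\ge n\mu/10$, and condition (A) holds. In case (ii), the bounds on $\zeta$ give condition (B) for large $C_D$. Hence $t^*$ lies between universal constant multiples of $\tau\zeta^3$, and Theorem 5 gives the result. □
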